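# Global Convergence of Stochastic Linear Regression for Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic linear regression, introduced by Salimans and Knowles in 2013, fits a variational approximation by drawing one point from the current fit, adding it to a set of running averages, and refitting. Its convergence has been argued by analogy with stochastic gradient descent but, to our knowledge, never proved. For the Gaussian form of the method the analogy is inexact: the mean dynamics contain a memory term, and the Kullback–Leibler (KL) divergence can increase along them.

We prove that the unmodified Gaussian algorithm converges from every initialization, for every twice continuously differentiable log-concave posterior whose Hessian grows at most exponentially. Its excess KL divergence after $N$ draws is $O_p(1/N)$, and we identify the limit law. For smooth, strongly log-concave posteriors we also obtain almost sure convergence when all past draws are pooled, and an affine-invariant finite-time bound that is linear in the dimension. The proofs use a Lyapunov function involving an auxiliary covariance matrix that the algorithm never computes. A separate result covers the derivative-free form of the method in general exponential families.

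## 1 Introduction

Variational inference replaces an intractable posterior $\pi$ by the member $q$ of a tractable family that minimizes $\mathrm{KL}(q\|\pi)$. Outside conjugate models the objective has no closed form, and the approximation must be learned from its own Monte Carlo draws.

An early and influential method of this kind is *stochastic linear regression* [1]. It regresses the log posterior on the sufficient statistics of an exponential family, samples from the fitted distribution, and repeats. Each round needs one draw, and old draws are reused without importance weights. A version for Gaussian approximations averages gradients and Hessians, and has been applied to mixed models and discrete choice models [3, 4].

When the posterior belongs to the family, the regression is noiseless and recovers it exactly [1]. In applications the regression is *misspecified*. Its solution then depends on where the past draws fell, and those draws came from earlier fits. The published justification treats this feedback loop as preconditioned stochastic gradient descent and borrows a step size from that literature [1, 2, 3].

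This paper addresses the resulting question: **does stochastic linear regression, with one draw per round and no projection, converge to the optimal variational approximation?** For Gaussian approximations of log-concave posteriors, we show that it does. The variational objective need not decrease along the mean dynamics, so the proof requires a different measure of progress.

### 1.1 Our Contributions

- **Convergence for log-concave posteriors.** From any initialization, the Gaussian algorithm with its published step size has excess KL divergence $O_p(1/N)$ (Theorem 4.1 and Corollary 4.3). Neither strong convexity nor a Lipschitz gradient is needed.
- **Almost sure and finite-time guarantees.** Under two-sided Hessian bounds, the algorithm converges almost surely for every Robbins–Monro schedule, including equal weighting of all past draws. An explicit schedule gives squared Wasserstein error of order $\kappa^4(K_0+d)/t$. Here $K_0$ is the initial excess KL divergence and $\kappa$ is an affine-invariant condition number (Theorem 4.4).
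- **The limit law.** The averaged output is asymptotically normal with a sandwich covariance. The published step size $N^{-1/2}$ can leave a bias of the same order as the standard deviation, which slightly smaller steps remove (Theorem 3.3 and Section 3.1).
- **Technical contributions.** We prove a three-point inequality that relates averaging of precision matrices to convexity in the square root of the covariance. It leads to a Lyapunov function on an enlarged state space (Proposition 4.2).

### 1.2 Related work

The closest analysis is by Le Fay, Chopin and Barthelmé [5]. Their method solves a new regression on a fresh batch at each iteration and damps the coefficients. They prove convergence to a neighborhood of a minimizer under convexity-type hypotheses on the objective. The single-draw recursion of [1], which pools the regression data, is not covered.

Natural-gradient variational inference uses the same precision update as the Gaussian algorithm but has no memory term. Wu and Gardner [6] prove a $1/N$ rate for conjugate models. They also show that log-concavity does not make the objective convex in the expectation parameters. Results for non-conjugate models treat deterministic dynamics [7, 9] or projected mean-field updates [8].

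Euclidean and Bures–Wasserstein gradient methods have finite-time guarantees [11, 12, 13, 14]. Those results assume a Lipschitz gradient and use strong log-concavity for the $1/N$ rate. Our finite-time bound has a higher power of the condition number than the best of them. Our condition number, however, is minimized over linear changes of variables and can be arbitrarily smaller than the Euclidean one.

Several ingredients of our proofs are known. Convexity of the Gaussian objective in a covariance factor appears in [10], and its gradient formulas in [20]. Kinetic and cross terms are standard in Lyapunov analyses of momentum methods [19]. Section 3 uses the ODE method [15], iterate averaging [16] and the constant-step bias expansion [17]. Like Guo and Xu [18], we take the running moments of a misspecified regression as the state of a stochastic approximation. They obtain a contraction for Boltzmann sampling at high temperature, whereas here the posterior fixes the temperature.

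**Section layout.** Section 2 describes the method and the difficulty in analyzing it. Section 3 derives convergence and a limit law from a deterministic stability condition. Section 4 verifies that condition and gives the finite-time results. Proofs are in the appendices.

## 2 Problem Setup

Let $\pi$ have density proportional to $e^{-V}$ with respect to a measure $\nu$. Let $\mathcal Q=\{q_\eta\propto e^{\eta^\top T}\nu\}$ be a minimal exponential family with open natural parameter space.

An instance of stochastic linear regression consists of a vector-valued statistic $\psi$ and a smooth map from an open set $\mathcal S$ to the natural parameter space. We write $q_s$ for the distribution assigned to $s\in\mathcal S$. Starting from $s_0\in\mathcal S$, round $t\ge1$ has three steps:

- **Draw:** sample $X_t\sim q_{s_{t-1}}$.
- **Average:** set $s_t=(1-w_t)s_{t-1}+w_t\psi(X_t)$, for a deterministic step $w_t\in(0,1]$.
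- **Refit:** compute $q_{s_t}$. The run *breaks down* if $s_t\notin\mathcal S$.

The schedule $w_t=1/(t+t_0)$ gives all past draws equal weight. The schedule in [1] fixes a budget $N=2n$, uses $w_t\equiv w=N^{-1/2}$, and returns $q_{\hat s}$, where

$$\hat s=\frac1n\sum_{t=n+1}^N\psi(X_t).\tag{1}$$

**Assumption 1 (Moments).** For every $q\in\mathcal Q$, both $\mathbb E_q|\psi|^4$ and $\mathbb E_q|V|$ are finite.

Expectations in an exponential family are smooth in the natural parameter. Hence Assumption 1 makes $\mathrm{KL}(q_s\|\pi)$, the first four moments of $\psi$ under $q_s$, and the *mean field*

$$h(s)=\mathbb E_{q_s}\psi-s$$

smooth on $\mathcal S$.

### 2.1 Two Forms of the Method

**Example 1 (Regression on function values [1, Algorithm 1]).** Put $\phi=(1,T)$ and $\psi=(\phi\phi^\top,-V\phi)$. A state $s=(G,y)$ with $G\succ0$ gives least-squares coefficients $\theta=G^{-1}y$. These consist of an intercept and a natural parameter $\eta$. The set $\mathcal S$ contains the states for which $\eta$ is admissible.

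**Example 2 (Gaussian approximation [1, Algorithm 2]).** Let $\nu$ be Lebesgue measure on $\mathbb R^d$ and let $\psi(x)=(x,\nabla V(x),\nabla^2V(x))$. A state $s=(z,a,P)$ with $P\succ0$ gives

$$q_s=\mathcal N(m,\Sigma),\qquad \Sigma=P^{-1},\qquad m=z-P^{-1}a.\tag{2}$$

Thus the mean is a Newton step from the average draw, taken with the average gradient and the average Hessian.

### 2.2 Challenge

Consider Example 2. With $\xi\sim\mathcal N(0,I)$, define

$$F(\mu,S)=\mathbb E\,V(\mu+S^{1/2}\xi)-\tfrac12\log\det S.$$

This equals $\mathrm{KL}(\mathcal N(\mu,S)\|\pi)$ up to a constant. For $X\sim\mathcal N(m,\Sigma)$, put

$$g=\mathbb E\nabla V(X),\qquad H=\mathbb E\nabla^2V(X),\qquad \Delta=\Sigma^{1/2}H\Sigma^{1/2}-I.$$

The gradients of $F$ at $(m,\Sigma)$ are $g$ and $\frac12(H-P)$ [20]. The mean dynamics $\dot s=h(s)$ read

$$\dot z=m-z,\qquad \dot a=g-a,\qquad \dot P=H-P.\tag{3}$$

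Differentiating (2) gives

$$\dot m=-\Sigma g+\Sigma(H-P)(z-m),\tag{4}$$

and therefore

$$\frac{d}{d\tau}F(m,\Sigma)=-g^\top\Sigma g-\tfrac12\|\Delta\|_F^2+g^\top\Sigma(H-P)(z-m).$$

The first two terms are those of natural-gradient descent. The third comes from the old draws. Since $(m,P,z)$ are free coordinates on $\mathcal S$, it makes the derivative positive for a suitable $z$ whenever $(H-P)\Sigma g\neq0$. This term is part of the limiting differential equation, so reducing the step size does not remove it.

## 3 Convergence Guarantees

We first separate the probabilistic part of the problem from the deterministic part.

**Definition 3.1 (Mean-path stability).** The method is *stable from $s_0$ with limit $s^*\in\mathcal S$* if:

1. the solution of $\dot s=h(s)$ started at $s_0$ stays in $\mathcal S$ for all time and converges to $s^*$;
2. every eigenvalue of $A=\nabla h(s^*)$ has negative real part.

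**Main results.** The first theorem concerns schedules that run indefinitely.

**Theorem 3.2.** *Suppose Assumption 1 holds and the method is stable from $s_0$ with limit $s^*$. For each $\varepsilon>0$ there is $\varepsilon'>0$ with the following property. If $\sum_tw_t=\infty$ and $\sum_tw_t^3\le\varepsilon'$, then with probability at least $1-\varepsilon$ the run never breaks down and $s_t\to s^*$.*

This includes $w_t=1/(t+t_0)$ for large $t_0$.

The second theorem concerns the output (1). Let $\Gamma=\mathrm{Cov}_{q_{s^*}}(\psi)$, and let $\Omega$ be the unique solution of $A\Omega+\Omega A^\top+\Gamma=0$. Define

$$b=-\tfrac12A^{-1}\nabla^2h[\Omega],\qquad \nabla^2h[\Omega]=\sum_{i,j}\Omega_{ij}\,\partial_i\partial_jh(s^*).$$

**Theorem 3.3.** *Suppose Assumption 1 holds and the method is stable from $s_0$ with limit $s^*$. Use a constant step $w=w(N)$ such that*

$$w\sqrt N\to c\in[0,\infty),\qquad Nw/\log N\to\infty.\tag{5}$$

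*Then the probability of breakdown tends to zero, and*

$$\sqrt N(\hat s-s^*)\xrightarrow{d}\mathcal N\big(cb,\;2A^{-1}\Gamma A^{-\top}\big).$$

The proofs are in Appendices B.1 and B.2.

### 3.1 The Published Step Size and Asymptotic Bias

The published step has $c=1$, and the shift $b$ can be nonzero. Take Example 2 with $d=1$ and $V(x)=x^4/4$. Stability follows from Theorem 4.1 below, with $m^*=0$ and $P^*=\sqrt3$.

In the linearized dynamics, $m$ decays at rate $1$ and $P-P^*$ at rate $2$. The corresponding noise variances are

$$\mathrm{Var}(X-X^3/P^*)=\frac{2}{3\sqrt3},\qquad \mathrm{Var}(3X^2)=6.$$

In these coordinates, $\Omega_{mm}=1/(3\sqrt3)$ and $\Omega_{PP}=3/2$. The $P$-component of $h$ is $3m^2+3/P-P$, so

$$\nabla^2h_P[\Omega]=6\Omega_{mm}+6\Omega_{PP}/(P^*)^3=5/\sqrt3.$$

Theorem 3.3 gives

$$\sqrt N(\hat P-\sqrt3)\xrightarrow{d}\mathcal N\Big(\frac{5c}{4\sqrt3},\,3\Big).$$

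A step such as $w=N^{-2/3}$ removes the bias and leaves the limiting variance unchanged.

## 4 Sufficient Conditions for Mean-Path Stability

### 4.1 Gaussian approximation of log-concave posteriors

**Assumption 2 (Log-concavity).** The function $V:\mathbb R^d\to\mathbb R$ is convex and twice continuously differentiable, $\int e^{-V}<\infty$, and $\|\nabla^2V(x)\|\le c_Ve^{c_V|x|}$ for some constant $c_V$.

This implies Assumption 1 for the Gaussian family. It covers logistic and Poisson regression with a Gaussian prior, and with a flat prior whenever the posterior is proper. By Lemma A.3, there is a unique optimal Gaussian $q^*=\mathcal N(m^*,\Sigma^*)$. Write $P^*=(\Sigma^*)^{-1}$ and $F^*=F(m^*,\Sigma^*)$.

**Theorem 4.1.** *Under Assumption 2, Example 2 is stable from every $s_0\in\mathcal S$, with limit $(m^*,0,P^*)$.*

**An auxiliary covariance.** In (3), $z$ is an average of past means. We pair it with an average $S$ of past covariances, taken on the square-root scale, and measure progress at $\mathcal N(z,S)$. For $S,P\succ0$, define

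$$R(S,P)=(P^{1/2}SP^{1/2})^{1/2},\qquad D(S,P)=\operatorname{tr}R-d-\log\det R.$$

Then $D\ge0$, with equality exactly when $S=P^{-1}$. We adjoin to (3) the equation

$$\dot S=2\big(P^{-1/2}R(S,P)P^{-1/2}-S\big).\tag{6}$$

In one dimension, (6) says that $\sqrt S$ is an exponential average of past standard deviations.

**Proposition 4.2.** *Under Assumption 2, the function*

$$L_0=F(z,S)-F^*+2D(S,P)+\tfrac12a^\top P^{-1}a$$

*has compact sublevel sets in $\{(z,a,P,S):P,S\succ0\}$. Along (3) and (6),*

$$\frac{d}{d\tau}L_0\le-3D(S,P)-\tfrac12a^\top P^{-1}a.$$

Both results are proved in Appendix B.3. Together with Theorem 3.3, they give the following guarantee for the published algorithm.

**Corollary 4.3.** *Under Assumption 2, run Example 2 from any initial state with a step satisfying (5). Then*

$$N\big[\mathrm{KL}(q_{\hat s}\|\pi)-\mathrm{KL}(q^*\|\pi)\big]$$

*converges in distribution. If $c=0$ and Assumption 3 below holds, the limit has mean at most $d(\kappa-1)^2$.*

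### 4.2 Almost sure and finite-time convergence

With two-sided curvature bounds, a modification of $L_0$ controls the discrete recursion directly.

**Assumption 3 (Relative conditioning).** The function $V$ is twice continuously differentiable, and there are $M\succ0$ and $\kappa\ge1$ such that $M\preceq\nabla^2V(x)\preceq\kappa M$ for all $x$.

The algorithm does not need to know $M$. Every Gaussian posterior satisfies the assumption with $\kappa=1$, however ill-conditioned its covariance. Let $W_{2,M}$ be the 2-Wasserstein distance for the norm $(x^\top Mx)^{1/2}$.

**Theorem 4.4.** *Consider Example 2 under Assumption 3.*

*(i) If $\sum_tw_t=\infty$ and $\sum_tw_t^2<\infty$, then $(m_t,P_t)\to(m^*,P^*)$ almost surely, from every initial state.*

*For (ii) and (iii), suppose $a_0=0$, as in [1], and $M\preceq P_0\preceq\kappa M$. Put $K_0=\mathrm{KL}(q_{s_0}\|\pi)-\mathrm{KL}(q^*\|\pi)$.*

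*(ii) If $w_t\equiv w\le1/(204\kappa^3)$, then*

$$\mathbb E\,W_{2,M}^2(q_{s_t},q^*)\le6(K_0+d)\,e^{-wt/(34\kappa)}+1224\,\kappa^3dw.$$

*(iii) If $w_t=68\kappa/(t+t_0)$ with $t_0=13872\,\kappa^4$, then*

$$\mathbb E\,W_{2,M}^2(q_{s_t},q^*)\le\frac{6t_0(K_0+2d)}{t+t_0}.$$

**Remark 1.** Part (i) includes $w_t=1/t$, which refits on all past draws and has no tuning parameter. The step sizes in (ii) and (iii) do not depend on the dimension. We have not optimized the constants. The proof is in Appendix B.5.

### 4.3 General exponential families

For Example 1, Salimans and Knowles identified the mean update with a preconditioned gradient of the KL divergence between unnormalized densities [1]. That observation yields stability without log-concavity.

**Proposition 4.5.** *Consider Example 1 under Assumption 1. Suppose that $\eta\mapsto\mathrm{KL}(q_\eta\|\pi)$ has compact sublevel sets and only nondegenerate critical points. Consider initial states whose coefficients $\theta$ satisfy*

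$$\mathbb E_{q_{s_0}}[-V-\theta^\top\phi]>-1.\tag{7}$$

*The method is stable from Lebesgue-almost every such state, and $q_{s^*}$ is a local minimizer of the KL divergence. If there is only one critical point, the method is stable from every such state.*

**Remark 2.** Lowering the initial intercept ensures (7) and does not change $q_{s_0}$. By Lemma A.3, the last case of the proposition includes the Gaussian family under Assumption 2. Theorems 3.2 and 3.3 therefore apply to the derivative-free method as well. We make no claim about Example 2 for posteriors that are not log-concave.

## Appendix A: Additional Technical Details

Throughout this appendix Assumption 2 holds. Fix $(m,P)$, let $g,H,\Delta$ be as in Section 2.2, and put $C=P^{-1/2}$. The lemmas are proved in Appendix C.

**Lemma A.1 (Three-point inequality).** *Suppose $\nabla^2V\succeq\alpha I$ with $\alpha\ge0$. For any $\mu$ and $S\succ0$, with $R=R(S,P)$,*

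$$F(\mu,S)\ge F(m,\Sigma)+g^\top(\mu-m)+\operatorname{tr}[\Delta(R-I)]+D(S,P)+\frac\alpha2W_2^2\big(\mathcal N(\mu,S),\mathcal N(m,\Sigma)\big).$$

For $w\in[0,1]$, define the discrete counterpart of (6) by

$$R_w=(1-w)R+wI,\qquad S_w=CR_w^2C.\tag{8}$$

Then $R(S_w,P)=R_w$. The derivative of $S_w$ at $w=0$ is the right side of (6).

**Lemma A.2 (One averaging step).** *Let $0\le w\le\frac12$ and $\tilde H\succeq0$. Put $P^+=(1-w)P+w\tilde H$ and $\tilde\Delta=C\tilde HC-I$. For all $S\succ0$ and all vectors $z,a,\tilde g$:*

*(i)* $F((1-w)z+wm,S_w)\le(1-w)F(z,S)+wF(m,\Sigma)$ *and* $D(S_w,P)\le(1-w)D(S,P)$.

*(ii)* $2D(S,P^+)\le2D(S,P)+w\operatorname{tr}[\tilde\Delta(R-I)]+w^2\|\tilde\Delta\|_F^2$.

*(iii) With $a^+=(1-w)a+w\tilde g$,*

$$\tfrac12(a^+)^\top(P^+)^{-1}a^+\le\tfrac{1-w}2\,a^\top\Sigma a+w\,\tilde g^\top\Sigma a+w^2\,\tilde g^\top\Sigma\tilde g.$$

In the coordinates $(m,P)$, the Fisher information at $q^*$ is the positive definite operator $\mathcal I$ with quadratic form

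$$(v,Q)\mapsto v^\top P^*v+\tfrac12\operatorname{tr}(\Sigma^*Q\Sigma^*Q).$$

**Lemma A.3.** *The function $F$ has compact sublevel sets. The equations $g=0$ and $H=P$ have exactly one solution $(m^*,P^*)$, and it minimizes $F$. The Hessian $\mathcal H$ of $(m,P)\mapsto F(m,P^{-1})$ at this point is positive definite. Under Assumption 3, $\mathcal H\succeq\mathcal I/\kappa$.*

We also use the following consequence of the Robbins–Siegmund theorem.

**Lemma A.4 ([21]).** *Let $Z_t\ge0$ be adapted to a filtration $(\mathcal F_t)$, with*

$$\mathbb E[Z_t\mid\mathcal F_{t-1}]\le(1-\alpha_t+\beta_t)Z_{t-1}+\gamma_t.$$

*Suppose the coefficients are deterministic and nonnegative, $\sum\alpha_t=\infty$, and $\sum(\beta_t+\gamma_t)<\infty$. Then $Z_t\to0$ almost surely.*

## Appendix B: Proofs of Main Theorems

Let $\mathcal F_t=\sigma(X_1,\dots,X_t)$. Write

$$Y_t=\psi(X_t)-s_{t-1}=h(s_{t-1})+\zeta_t,$$

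so that $s_t=s_{t-1}+w_tY_t$ and $\zeta_t$ is a martingale difference.

### B.1 Proof of Theorem 3.2

*Step 1: a local drift inequality.* Choose $\Lambda\succ0$ with $\Lambda A+A^\top\Lambda=-I$. Put $Q(s)=(s-s^*)^\top\Lambda(s-s^*)$ and $Q_t=Q(s_t)$. Since $h(s^*)=0$, there are $\rho>0$ and $c_1\in(0,1)$ such that $\mathcal B=\{Q\le\rho\}\subset\mathcal S$ and $\nabla Q^\top h\le-c_1Q$ on $\mathcal B$.

Square the identity

$$Q_t=Q_{t-1}+w_t\nabla Q(s_{t-1})^\top Y_t+w_t^2Y_t^\top\Lambda Y_t.$$

On $\{s_{t-1}\in\mathcal B\}$, the conditional fourth moment of $Y_t$ is bounded. Also $|\nabla Q|^2$ is at most a constant times $Q$. Hence, on this event,

$$\begin{aligned}\mathbb E[Q_t^2\mid\mathcal F_{t-1}]&\le(1-2c_1w_t)Q_{t-1}^2+c_2(w_t^2Q_{t-1}+w_t^4)\\&\le(1-c_1w_t)Q_{t-1}^2+c_3w_t^3,\end{aligned}\tag{9}$$

where the last step is Young's inequality.

*Step 2: reaching $\mathcal B$.* Fix $\epsilon\in(0,1)$. Choose $\tau_0$ so that the mean path satisfies $Q(s(\tau))\le\epsilon\rho/2$ for $\tau\ge\tau_0$. Let $t_1$ be the first index with $\sum_{t\le t_1}w_t\ge\tau_0$.

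Take a compact neighborhood in $\mathcal S$ of $\{s(\tau):\tau\le\tau_0+1\}$. Stop the recursion at $t_1$ or when it leaves this neighborhood. The stopped martingale $\sum w_t\zeta_t$ has second moment $O(\max_tw_t)$, and $h$ is Lipschitz on the neighborhood. By Doob's and Gronwall's inequalities, the stopped iterates stay within $O_p(\max_tw_t^{1/2})$ of the mean path. So, with probability tending to one as $\max_tw_t\to0$, the run reaches $t_1$ without breakdown and $Q_{t_1}\le\epsilon\rho$.

*Step 3: remaining in $\mathcal B$.* Condition on that event, and let $\sigma$ be the first exit time from $\mathcal B$ after $t_1$. By (9), the process $Q_{t\wedge\sigma}^2+c_3\sum_{j>t}w_j^3$ is a nonnegative supermartingale for $t\ge t_1$. The conditional probability of exit is therefore at most

$$\epsilon^2+c_3\rho^{-2}\sum_tw_t^3.\tag{10}$$

Lemma A.4, applied to $Q_t^21_{\{\sigma>t\}}$, gives $s_t\to s^*$ on $\{\sigma=\infty\}$. Since $\max_tw_t\le(\varepsilon')^{1/3}$, choosing first $\epsilon$ and then $\varepsilon'$ small proves the theorem. ∎

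### B.2 Proof of Theorem 3.3

Let $\mathcal E_t$ be the event that there is no breakdown through time $t$ and that $s_j\in\mathcal B$ for $\lfloor n/2\rfloor\le j\le t$. By (5), $Nw^3\to0$, and for each fixed $\epsilon$ we eventually have $t_1\le\lfloor n/2\rfloor$. Step 2 and (10), applied up to time $N$, give $\mathbb P(\mathcal E_N)\to1$.

Put $u_t=s_t-s^*$. Iterating (9) from time $\lfloor n/2\rfloor$ and using $Nw/\log N\to\infty$ gives

$$\sup_{n\le t\le N}\mathbb E\big[|u_t|^41_{\mathcal E_t}\big]=O(w^2).\tag{11}$$

Let $\langle\cdot\rangle$ denote the average over $t=n+1,\dots,N$. In each average we may insert the predictable indicator $1_{\mathcal E_{t-1}}$, since this changes nothing on $\mathcal E_N$.

On $\mathcal B$ the conditional covariance of $\zeta_t$ is Lipschitz in $s_{t-1}$, and its conditional fourth moment is bounded. By (11), the martingale central limit theorem and Chebyshev's inequality,

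$$\sqrt N\langle\zeta_t\rangle\xrightarrow{d}\mathcal N(0,2\Gamma),\qquad\langle Y_tY_t^\top\rangle\xrightarrow{p}\Gamma.$$

Let $\Omega_N=w^{-1}\langle u_{t-1}u_{t-1}^\top\rangle$. Sum the identity

$$u_tu_t^\top-u_{t-1}u_{t-1}^\top=w(Y_tu_{t-1}^\top+u_{t-1}Y_t^\top)+w^2Y_tY_t^\top$$

and divide by $nw^2$. By (11), the left side is $O_p(1/(nw))$. The martingale term $w^{-1}\langle\zeta_tu_{t-1}^\top\rangle$ is $O_p((nw)^{-1/2})$. Replacing $h(s_{t-1})$ by $Au_{t-1}$ costs $O_p(w^{1/2})$. Hence $A\Omega_N+\Omega_NA^\top+\Gamma=o_p(1)$, which implies $\Omega_N\xrightarrow{p}\Omega$.

Next, telescoping gives

$$\langle Y_t\rangle=\frac{u_N-u_n}{nw}=O_p\Big(\frac1{n\sqrt w}\Big)=o_p(N^{-1/2}).$$

A Taylor expansion of $h$ gives

$$\langle Y_t\rangle=A\langle u_{t-1}\rangle+\tfrac w2\nabla^2h[\Omega_N]+\langle\zeta_t\rangle+O_p(w^{3/2}).$$

Since $\hat s-s^*=\langle u_{t-1}\rangle+\langle Y_t\rangle$, we conclude that

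$$\hat s-s^*=-A^{-1}\langle\zeta_t\rangle+wb+o_p(N^{-1/2}).$$

This proves the stated limit. ∎

### B.3 Proofs of Proposition 4.2 and Theorem 4.1

Write $\delta=z-m=\Sigma a$ and $k=a^\top\Sigma a$. Abbreviate $R=R(S,P)$ and $D=D(S,P)$.

*Compactness.* The three terms $F(z,S)-F^*$, $2D$ and $k/2$ are nonnegative. A bound on the first confines $(z,S)$ to a compact set, by Lemma A.3. A bound on $D$ confines the eigenvalues of $SP$ to a compact subset of $(0,\infty)$, and so confines $P$. A bound on $k$ then confines $a$.

*Decrease.* Consider the curve

$$w\mapsto\big((1-w)z+wm,\ (1-w)a+wg,\ (1-w)P+wH,\ S_w\big).$$

Its derivative at zero is the vector field given by (3) and (6). Denote values along the curve by a superscript $+$. Lemma A.2(i), followed by Lemma A.1 with $\mu=z$, gives

$$F(z^+,S^+)\le F(z,S)-w\big\{g^\top\delta+\operatorname{tr}[\Delta(R-I)]+D\big\}.$$

Lemma A.2(ii) applied to $S_w$, together with part (i), gives

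$$2D^+\le2(1-w)D+w\operatorname{tr}[\Delta(R-I)]+O(w^2).$$

Lemma A.2(iii) gives

$$\tfrac12k^+\le\tfrac{1-w}2k+w\,g^\top\delta+O(w^2).$$

When these are added, the terms in $g$ and $\Delta$ cancel. We obtain $L_0^+\le L_0-w(3D+k/2)+O(w^2)$. Since $L_0$ is smooth, Proposition 4.2 follows.

*Convergence.* Start (6) at $S=P_0^{-1}$. The solution stays in a compact sublevel set, so it exists for all time. By LaSalle's invariance principle, its limit set is invariant and satisfies $a=0$ and $S=P^{-1}$.

Along a trajectory in that set, $\dot a=0$ forces $g=0$. Also $R=I$ forces $\dot S=0$, so $\dot P=0$ and $H=P$. Lemma A.3 identifies the limit as $(z,a,P)=(m^*,0,P^*)$.

*Linearization.* Use the coordinates $(m,P,z)$. The last term of (4) is a product of two factors that vanish at the limit, so it does not contribute to the Jacobian. The remaining field $(-\Sigma g,H-P)$ is the negative Fisher gradient of $F$. The Jacobian is therefore block triangular, with diagonal blocks $-\mathcal I^{-1}\mathcal H$ for $(m,P)$ and $-I$ for $z$. Both $\mathcal I$ and $\mathcal H$ are positive definite, so all its eigenvalues are negative. ∎

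### B.4 Proof of Corollary 4.3

The function $s\mapsto\mathrm{KL}(q_s\|\pi)$ is smooth and is minimized at $s^*$. Theorem 3.3 and a second-order expansion give convergence in distribution.

Now let $c=0$ and $X=m^*+(\Sigma^*)^{1/2}\xi$. The derivative of $s\mapsto(m,P)$ at $s^*$ sends $\psi(X)-s^*$ to

$$\chi=\big(X-m^*-\Sigma^*\nabla V(X),\ \nabla^2V(X)-P^*\big).$$

By the block structure found in B.3, the scaled error in $(m,P)$ has limiting covariance $2\mathcal H^{-1}\mathcal I\,\mathrm{Cov}(\chi)\,\mathcal I\mathcal H^{-1}$. The limit of the scaled excess divergence thus has mean

$$\mathbb E\big[\chi^\top\mathcal I\mathcal H^{-1}\mathcal I\chi\big]\le\kappa\,\mathbb E\big[\chi^\top\mathcal I\chi\big].$$

Put $J=(\Sigma^*)^{1/2}\nabla^2V(X)(\Sigma^*)^{1/2}$ and $p(\xi)=(\Sigma^*)^{1/2}\nabla V(X)-\xi$. Then

$$\chi^\top\mathcal I\chi=|p|^2+\tfrac12\|J-I\|_F^2.$$

Both $p$ and $\nabla p=J-I$ have mean zero. The Hermite expansion of $p$ therefore starts at degree two, which gives $\mathbb E|p|^2\le\frac12\mathbb E\|J-I\|_F^2$.

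Finally, $I/\kappa\preceq J\preceq\kappa I$, so $J^2\preceq(\kappa+1/\kappa)J-I$. Since $\mathbb EJ=I$, we get $\mathbb E\|J-I\|_F^2\le d(\kappa-1)^2/\kappa$. Combining these bounds proves the claim. ∎

### B.5 Proof of Theorem 4.4

The recursion commutes with invertible linear changes of variables, so we may take $M=I$. For part (i), we first shrink $M$ and enlarge $\kappa$ so that $P_0$ also satisfies the bounds. Then $I\preceq P_t,P^*\preceq\kappa I$ for all $t$.

Set $S_0=P_0^{-1}$, and obtain $S_t$ from $(S_{t-1},P_{t-1})$ by (8) with $w=w_t$. Since $\|CR\|^2=\|S\|$ and $\|C\|\le1$, induction gives $S_t\preceq I$. It follows that $\|R(S_t,P_t)\|\le\sqrt\kappa$.

*Step 1: the Lyapunov function.* Keep the notation $\delta,k,R,D$ of B.3, and put

$$\lambda=\frac1{8\kappa},\quad e=z-m^*,\quad f=F(z,S)-F^*,\quad R_*=R(\Sigma^*,P),\quad D_*=D(\Sigma^*,P).$$

Define

$$L=f+2(1-\lambda)D+2\lambda D_*+\tfrac12k-\lambda a^\top e.$$

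Lemma A.1, with base point $q^*$ and $\alpha=1$, gives

$$|e|^2\le W_2^2(\mathcal N(z,S),q^*)\le2f.\tag{12}$$

Also $|\delta|^2\le k$ and $|a|^2\le\kappa k$. Thus

$$\lambda|a^\top e|\le\lambda\big(\tfrac14|e|^2+|a|^2\big)\le\tfrac\lambda2f+\tfrac18k,\tag{13}$$

and

$$\tfrac{15}{16}f+\tfrac74D+\tfrac38k\le L\le\tfrac{17}{16}f+2(1-\lambda)D+2\lambda D_*+\tfrac58k.\tag{14}$$

*Step 2: one round.* Condition on the current state, let $w\le\frac12$, and denote updated values by $+$. The new average draw is $z^+=(1-w)z+wm+w(X-m)$. The function $F(\cdot,S_w)$ has a $\kappa$-Lipschitz gradient, and $\mathbb E|X-m|^2\le d$. Lemma A.2(i) therefore gives

$$\mathbb Ef^+\le(1-w)f+w[F(m,\Sigma)-F^*]+\tfrac12\kappa dw^2.$$

Apply Lemma A.1 at $(z,S)$ with weight $1-\lambda$, and at $(m^*,\Sigma^*)$ with weight $\lambda$. Using $m^*-m=\delta-e$, we get

$$\begin{aligned}F(m,\Sigma)-F^*\le{}&(1-\lambda)f-g^\top(\delta-\lambda e)\\&-(1-\lambda)\{\operatorname{tr}[\Delta(R-I)]+D\}-\lambda\{\operatorname{tr}[\Delta(R_*-I)]+D_*\}.\end{aligned}$$

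Next use Lemma A.2 with $\tilde H=\nabla^2V(X)$ and $\tilde g=\nabla V(X)$. Here $\mathbb E\tilde\Delta=\Delta$ and $\|\tilde\Delta\|_F^2\le\kappa^2d$. This gives

$$\begin{aligned}2\mathbb ED^+&\le2(1-w)D+w\operatorname{tr}[\Delta(R-I)]+3\kappa^2dw^2,\\2\mathbb ED_*^+&\le2D_*+w\operatorname{tr}[\Delta(R_*-I)]+\kappa^2dw^2,\\\tfrac12\mathbb Ek^+&\le\tfrac{1-w}2k+w\,g^\top\delta+w^2\mathbb E|\nabla V(X)|^2.\end{aligned}$$

The first line uses $R_w-I=(1-w)(R-I)$ and the bound

$$-\operatorname{tr}[\Delta(R-I)]\le\operatorname{tr}\Delta+\operatorname{tr}R\le2\kappa d,$$

which holds because $\Delta\succeq-I$ and $R\succ0$.

For the cross term, Gaussian integration by parts gives

$$\mathbb E[(a^+)^\top e^+]=(1-w)a^\top e+w\,g^\top e-w(1-w)k+w^2\{\operatorname{tr}(H\Sigma)-g^\top\delta\}.$$

Add these relations with the weights appearing in $L$. All first-order terms in $g$ and $\Delta$ cancel, leaving

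$$\begin{aligned}\mathbb EL^+\le L&-w\big\{\lambda f+3(1-\lambda)D+\lambda D_*+(\tfrac12-\lambda)k-\lambda a^\top e\big\}\\&+w^2\big\{\tfrac72\kappa^2d+\mathbb E|\nabla V(X)|^2+\lambda g^\top\delta\big\}.\end{aligned}\tag{15}$$

*Step 3: bounding the two braces.* By (13) and (14), the first brace is at least

$$\tfrac\lambda2f+3(1-\lambda)D+\lambda D_*+\tfrac14k\ge\frac L{17\kappa}.$$

For the second, note that $|m-m^*|^2\le4f+2k\le\frac{16}3L$. Couple $q_s$ and $q^*$ through their symmetric covariance roots, whose difference has squared Frobenius norm at most $d$. Since $\mathbb E_{q^*}\nabla V=0$, this gives $|g|^2\le\kappa^2(\frac{16}3L+d)$.

The Gaussian Poincaré inequality gives $\mathbb E|\nabla V(X)-g|^2\le\kappa^2d$. In addition,

$$\lambda g^\top\delta\le\tfrac1{16}(|g|^2+k)\le\kappa^2\big(\tfrac12L+\tfrac1{16}d\big).$$

The second brace is therefore at most $6\kappa^2(L+d)$. We have shown

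$$\mathbb EL^+\le\Big(1-\frac w{17\kappa}+6\kappa^2w^2\Big)L+6\kappa^2dw^2.\tag{16}$$

*Step 4: from $L$ to the Wasserstein distance.* Let $v$ be a unit eigenvector of $R$ with eigenvalue $r$. We have $|Cv|\le1$ and $r|Cv|=|CRv|\le1$. By Taylor's theorem,

$$|C(R-I)v|^2\le\frac{(r-1)^2}{\max(1,r)^2}\le2(r-1-\log r).$$

Summing over an eigenbasis gives $\|C(R-I)\|_F^2\le2D$. The coupling $(m+C\xi,\ z+CR\xi)$ then shows that $W_2^2(q_s,\mathcal N(z,S))\le k+2D$. With (12) and (14),

$$W_2^2(q_s,q^*)\le2k+4D+4f\le6L.\tag{17}$$

*Step 5: conclusion.* Write $L^{(t)}$ for the value of $L$ after round $t$. In part (i), $w_t\le\frac12$ eventually. Lemma A.4 and (16) give $L^{(t)}\to0$ almost surely, and (17) proves (i).

In parts (ii) and (iii), initially $a=0$ and $D=0$. The eigenvalues of $R_*$ lie in $[\kappa^{-1/2},\kappa^{1/2}]$, so $D_*\le d\sqrt\kappa$ and $L^{(0)}\le K_0+d/4$. Both schedules satisfy $w_t\le1/(204\kappa^3)$, so (16) yields

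$$\mathbb EL^{(t)}\le\Big(1-\frac{w_t}{34\kappa}\Big)\mathbb EL^{(t-1)}+6\kappa^2dw_t^2.$$

For a constant step this gives $\mathbb EL^{(t)}\le e^{-wt/(34\kappa)}L^{(0)}+204\kappa^3dw$, which proves (ii).

For (iii), the recursion becomes

$$\mathbb EL^{(t)}\le\Big(1-\frac2{t+t_0}\Big)\mathbb EL^{(t-1)}+\frac{2t_0d}{(t+t_0)^2}.$$

Induction gives $(t+t_0)\,\mathbb EL^{(t)}\le t_0(K_0+2d)$, and (17) completes the proof. ∎

### B.6 Proof of Proposition 4.5

Put $r=-V-\theta^\top\phi$ and define

$$\Phi(\theta)=-\int e^{\theta^\top\phi}(1+r)\,d\nu,\qquad\omega=\log\int e^{\theta^\top\phi}\,d\nu.$$

Then $\nabla\Phi=-e^\omega\,\mathbb E_{q_\eta}[\phi r]$. In the coordinates $(\theta,G)$, the mean dynamics are

$$\dot\theta=-e^{-\omega}G^{-1}\nabla\Phi(\theta),\qquad\dot G=\mathbb E_{q_\eta}[\phi\phi^\top]-G.$$

So $\Phi$ decreases strictly away from its critical points.

Let $E(\eta)=\log\int e^{-V}d\nu-\mathrm{KL}(q_\eta\|\pi)$. Since $\mathbb E_{q_\eta}r=E(\eta)-\omega$, in the coordinates $(\omega,\eta)$ we have

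$$\Phi=-e^\omega\{1+E(\eta)-\omega\}.$$

Condition (7) says that initially $\Phi=-\epsilon$ for some $\epsilon>0$. Because $-\Phi\le e^{E(\eta)}$, the inequality $\Phi\le-\epsilon$ confines $\eta$ to a compact set. Because $E$ is bounded above, it also bounds $\omega$ on both sides.

The matrix $G(\tau)$ is an average of $G(0)$ and the matrices $\mathbb E_{q_\eta}[\phi\phi^\top]$ along the path. By minimality, it stays in a compact set of positive definite matrices. The solution therefore exists for all time. By LaSalle's principle and the isolation of critical points, $\theta$ converges to a single critical point of $\Phi$. The equation for $G$ then shows that $G$ converges.

The critical points satisfy $\omega=E(\eta)$ and $\nabla E(\eta)=0$. At such a point, the Hessian of $\Phi$ in $(\omega,\eta)$ is $e^\omega\operatorname{diag}(1,-\nabla^2E)$. The Jacobian of the dynamics is block triangular, with diagonal blocks $-e^{-\omega}G^{-1}\nabla^2\Phi$ and $-I$.

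Thus every equilibrium is hyperbolic, and all its eigenvalues are negative exactly when $\eta$ is a local minimizer of the KL divergence. The other equilibria are countable. By the stable manifold theorem, each attracts only a null set of initial states. If the critical point is unique, it is the minimizer, and no exceptional set arises. ∎

## Appendix C: Proofs of Auxiliary Lemmas

### C.1 Proof of Lemma A.1

Let $X=m+C\xi$ and $X'=\mu+CR\xi$. Since $CR^2C=S$, we have $X'\sim\mathcal N(\mu,S)$. By convexity,

$$\mathbb EV(X')\ge\mathbb EV(X)+\mathbb E[\nabla V(X)^\top(X'-X)]+\tfrac\alpha2\mathbb E|X'-X|^2.$$

Gaussian integration by parts shows that the middle term equals

$$g^\top(\mu-m)+\operatorname{tr}[(I+\Delta)(R-I)].$$

Also $\mathbb E|X'-X|^2$ is at least the squared Wasserstein distance. Subtracting $\frac12\log\det S=\frac12\log\det\Sigma+\log\det R$ gives the claim. ∎

### C.2 Proof of Lemma A.2

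(i) The vector $(1-w)(z+CR\xi)+w(m+C\xi)$ has mean $(1-w)z+wm$ and covariance $S_w$. The first inequality follows from convexity of $V$ and from $\log\det R_w\ge(1-w)\log\det R$. The second follows from convexity of $r\mapsto r-1-\log r$, which vanishes at $1$.

(ii) Put $B=CP^+C=I+w\tilde\Delta\succeq\frac12I$ and $R^+=R(S,P^+)$. For $Z=(P^+)^{1/2}CR$, we have $ZZ^\top=(R^+)^2$ and $Z^\top Z=RBR$. The eigenvalues of $R^+$ are therefore the singular values of $B^{1/2}R$. Writing $\|\cdot\|_*$ for the nuclear norm,

$$2\operatorname{tr}R^+=2\|B^{1/2}R^{1/2}R^{1/2}\|_*\le\|B^{1/2}R^{1/2}\|_F^2+\|R^{1/2}\|_F^2=2\operatorname{tr}R+w\operatorname{tr}(\tilde\Delta R).$$

Since $\log(1+x)\ge x-x^2$ for $x\ge-\frac12$,

$$2\log\det R^+=2\log\det R+\log\det B\ge2\log\det R+w\operatorname{tr}\tilde\Delta-w^2\|\tilde\Delta\|_F^2.$$

Subtracting the second bound from the first proves (ii).

(iii) Since $\tilde H\succeq0$, we have $(P^+)^{-1}\preceq\Sigma/(1-w)$. Expand the quadratic form and use $1/(2(1-w))\le1$. ∎

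### C.3 Proof of Lemma A.3

A convex $V$ with integrable $e^{-V}$ satisfies $V(x)\ge c_1|x|-c_2$ for some $c_1>0$. Moreover,

$$\mathbb E|\mu+S^{1/2}\xi|\ge\max\big\{|\mu|,\ \|S\|^{1/2}\,\mathbb E|\xi_1|\big\}.$$

Together with the term $-\frac12\log\det S$, this makes the sublevel sets of $F$ compact. A minimizer therefore exists, and it satisfies $g=0$ and $H=P$.

We have $H\succ0$ at every $(m,P)$. Otherwise $v^\top\nabla^2V\,v$ would vanish identically for some $v\ne0$. Then $V$ would be affine on every line parallel to $v$, contradicting integrability.

At any solution of $g=0$ and $H=P$, Lemma A.1 gives $F(\mu,S)\ge F(m,\Sigma)+D(S,P)$. Every solution is thus a global minimizer, and all minimizers have the same covariance. They have the same mean because $H\succ0$ makes $F(\cdot,\Sigma)$ strictly convex.

For the Hessian, put $C_*=(\Sigma^*)^{1/2}$. For a vector $v$ and a symmetric matrix $U$, consider the curve with mean $m^*+\epsilon v$ and covariance $C_*(I+\epsilon U)^2C_*$. These curves realize every tangent direction, and the squared Fisher norm of the tangent is $v^\top P^*v+2\|U\|_F^2$. The second derivative of $F$ at $\epsilon=0$ is

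$$\mathbb E\big[(v+C_*U\xi)^\top\nabla^2V(m^*+C_*\xi)(v+C_*U\xi)\big]+\|U\|_F^2.$$

This is positive if $U\ne0$, and equals $v^\top P^*v$ if $U=0$. Hence $\mathcal H\succ0$.

Under Assumption 3, $\nabla^2V\succeq M\succeq P^*/\kappa$. The second derivative is then at least

$$\frac{v^\top P^*v+\|U\|_F^2}\kappa+\|U\|_F^2\ge\frac{v^\top P^*v+2\|U\|_F^2}\kappa,$$

which proves $\mathcal H\succeq\mathcal I/\kappa$. ∎
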